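# Limits of Acceleration with Lower Bounding Matrices in Load and Power Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavalcante, Shen, and Stańczak accelerate the fixed point iteration of a positive concave mapping with its lower bounding matrix, and they apply the method to load and power estimation in OFDMA networks. We determine how much faster any algorithm can be if it knows this matrix and otherwise only evaluates the mapping. The bounds are worst-case over networks of all sizes, with zero cross gains allowed.

For load estimation with signal-to-noise ratios up to 50 dB, the accelerated iteration has relative error at most $2\cdot0.19^{n-1}$ after $n$ evaluations on every network with a fixed point. Every deterministic algorithm has error above $0.16^n/4$ on some network with $O(n^2)$ base stations. Hence, as the precision grows, no algorithm saves 10% of the evaluations.

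For power estimation, suppose that at the solution the signal-to-interference-plus-noise ratios are at most a fixed constant and the interference plus noise is at most $H\ge2$ times the noise. Then precision $\varepsilon\le1/64$ requires $\Omega(X/\ln X)$ evaluations, where $X=H\ln(1/\varepsilon)$, and the iteration without acceleration already needs only $O(X)$.

On larger networks, both lower bounds extend to randomized algorithms and to rounds of parallel evaluations.

## I. Introduction

Two fixed point problems recur in the planning of networks based on orthogonal frequency division multiple access (OFDMA). In load estimation, the powers are given and the fraction of resources used by each base station is sought [2], [3]. In power estimation, the roles are exchanged [4], [5]. Both are described by positive concave mappings, so both can be solved with the standard iteration of Yates [6].

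The study in [1] attaches to a positive concave mapping $T$ its *lower bounding matrix* $M$, and it iterates
$$T_{\mathrm A}(x):=(I-M)^{-1}(T(x)-Mx)$$
in place of $T$. The method is intended for situations where evaluations of $T$ are expensive and algebra with $M$ is cheap [1, Remark 3]. Started from zero, it is never slower than the standard iteration, but no rate is given in [1]. This leaves open whether a better use of the same information, such as extrapolation, a Krylov method, or a quasi-Newton update of $M$, could save most of the remaining evaluations.

Later results on these mappings concern the fixed point iteration itself. For suitable starting points, its error cannot decay faster than the powers of the spectral radius of the asymptotic mapping, which is $\rho(M)$ in load estimation [7]. It converges geometrically, with a factor that depends on the mapping [8].

Lower bounds for arbitrary algorithms are known for contractions [9], [10] and for linear systems [11], [12]. They do not answer the question above, because their instances are not networks and their algorithms are not given $M$. The second difference is essential: if $T$ is affine, then $M$ is its linear part, and one evaluation gives the fixed point. To our knowledge, no lower bound has been available for algorithms that know $M$.

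Our first objective is to show that the method of [1] is almost optimal for load estimation. It converges with factor $0.19$ on every network with a fixed point, however close $\rho(M)$ is to one (Proposition 2). No algorithm that knows $M$ and evaluates $T$ guarantees a factor below $0.16$ (Proposition 3). With signal-to-noise ratios (SNRs) up to 50 dB, the optimal number of evaluations is therefore between $0.545\ln(1/\varepsilon)$ and $0.603\ln(1/\varepsilon)$, up to additive constants.

Our second objective is to show that power estimation behaves differently, although its lower bounding matrix has the same form. For any fixed bound on the signal-to-interference-plus-noise ratio (SINR), every such algorithm needs a number of evaluations almost linear in the interference-to-noise ratio (Proposition 5). In the worst case, it gains at most a logarithmic factor over the iteration without acceleration.

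The lower bounds use networks that grow with the number of evaluations and have many zero cross gains. They do not apply to algorithms that read the channel gains or receive full Jacobians.

The proofs move traffic between users with good and bad channels in a way that leaves $M$ unchanged. Hiding one new direction per query is the resisting oracle technique of [9]. We select the directions as vertices of a polytope, as in the rounding argument of Beck and Fiala [13].

The paper is organized in the following way. Sect. II fixes the model and the class of algorithms. Sect. III constructs networks with a common lower bounding matrix, and Sect. IV shows how they yield lower bounds. Sect. V treats the two applications.

## II. Preliminaries

Vector inequalities are component-wise. A *positive concave mapping* is a mapping $T:\mathbb R_+^N\to\mathbb R_{++}^N$ with concave, upper semicontinuous components. Its lower bounding matrix has entries $[M]_{i,k}=\lim_{h\to0^+}hT_i(e_k/h)$.

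**Fact 1** ([1, Propositions 1 and 4, Lemma 4, Corollaries 1 and 2]). A positive concave mapping $T$ is monotone and has at most one fixed point. If it has a fixed point $x^\star$, then $\rho(M)<1$, the matrix $(I-M)^{-1}$ is non-negative, and $T_{\mathrm A}$ is monotone with fixed point $x^\star$. Moreover, $T^n(0)\le T_{\mathrm A}^n(0)\le x^\star$ for every $n$.

For $z>0$, define
$$\psi(z):=\frac1{\ln(1+1/z)},\qquad \varphi(z):=\psi(z)-z .$$
With $L:=\ln(1+1/z)$, we have
$$\psi'(z)=\frac{1}{z(1+z)L^2}=\Big(\frac{\sinh(L/2)}{L/2}\Big)^2,\qquad \varphi(z)=\frac1L-\frac1{e^L-1}. \tag{1}$$
Hence $\psi'>1$, $\psi$ is strictly concave, and $\varphi$ increases from $0$ to $1/2$.

**Definition 1** (Load and power problems). A network has $N$ base stations, and station $i$ serves a finite nonempty set $\mathcal N_i$ of users. User $j\in\mathcal N_i$ has a demand $c_j>0$ (rate in nats per second divided by the system bandwidth), cross gains $a_{j,k}\ge0$ for $k\ne i$, and noise power $\sigma_j>0$. The last two are divided by the gain of the serving link. For loads $\nu$ and powers $p$, let
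$$I_j:=\sum_{k\ne i}a_{j,k}\nu_kp_k+\sigma_j,\qquad f_i(\nu,p):=\sum_{j\in\mathcal N_i}c_j\,\psi(I_j/p_i).$$
The SINR of user $j$ is $p_i/I_j$, and its SNR is $p_i/\sigma_j$.

1. The *load problem* fixes $p\in\mathbb R^N_{++}$ and asks for the fixed point of $T(\nu):=f(\nu,p)$.
2. The *power problem* fixes $\nu\in\mathbb R^N_{++}$ and asks for the fixed point of $T_i(p):=p_if_i(\nu,p)/\nu_i$, extended continuously to $p_i=0$.

This is the model of [1, Sect. V] in normalized form, except that we allow cross gains to vanish. Both mappings are positive concave. Let $M'$ have zero diagonal and entries $[M']_{i,k}:=\sum_{j\in\mathcal N_i}c_ja_{j,k}$ for $k\neq i$. As in [1], the lower bounding matrices of the two problems are
$$\operatorname{diag}(p)^{-1}M'\operatorname{diag}(p)\qquad\text{and}\qquad\operatorname{diag}(\nu)^{-1}M'\operatorname{diag}(\nu).$$

**Definition 2** (Algorithms). An *$(n,m)$-algorithm*, with $n,m\ge1$, receives $N$, $M$, and the fixed vector ($p$ or $\nu$). In each of $n$ rounds, it selects $m$ points of $\mathbb R_+^N$ and receives the exact values of $T$ at these points. It then returns a vector $\hat x$. The queries and the output are arbitrary Borel functions of the earlier answers and, for a randomized algorithm, of a random seed. The *error* is
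$$\max_i|\hat x_i-x_i^\star|/x_i^\star .$$

Computation with $M$ is free in this model. The vectors $T^n(0)$ and $T_{\mathrm A}^n(0)$ are outputs of $(n,1)$-algorithms.

We also use the Azuma–Hoeffding inequality in the following form.

**Fact 2** ([14]). Let $X_1,\dots,X_t$ be random variables in $[-1,1]$, each with conditional mean at least $\mu>0$ given the preceding ones. Then $\Pr(X_1+\dots+X_t\le0)\le e^{-\mu^2t/2}$.

## III. Networks with a common lower bounding matrix

A user enters $M$ only through the products of its demand and its cross gains. A user with small cross gains and large demand can thus replace one with large cross gains and small demand. This replacement is invisible in $M$, but it changes the derivative of $T$.

Fix $0<z_1<z_2$, $\theta\in(0,1)$, and an integer $D$. Set
$$c_0:=\Big(\frac{\psi(z_1)}{z_1}+\frac{\psi(z_2)}{z_2}\Big)^{-1},\qquad h_i(x):=c_0\frac{\psi(z_ix)}{z_i}\quad(i=1,2).$$
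Then $h_1(1)+h_2(1)=1$ and $h_i'(x)=c_0\psi'(z_ix)$.

**Definition 3** (Test networks). Some disjoint sets of $D$ stations are called *blocks*. Each station $v$ is either a *leaf* or is assigned a block $B(v)$. Every block is assigned to some station, and the relation $y\in B(v)$ has no cycles.

1. A station $v$ that is not a leaf has a parameter $w_v\in[-1,1]^{B(v)}$ whose entries sum to zero. For each $y\in B(v)$, it serves two users with interference plus noise $z_1\xi_y$ and $z_2\xi_y$, where $\xi_y:=\theta\nu_yp_y+1-\theta$. Their demands are $c_0(1+w_{v,y})/(Dz_1)$ and $c_0(1-w_{v,y})/(Dz_2)$. Users with zero demand are deleted.
2. A leaf has a parameter $w_v\in[-1,1]$. It serves one user with no interference, noise $z_2$, and demand $(1-\eta(1-w_v)/2)/\psi(z_2)$.

For the load problem we take $p=\mathbf 1$ and $\eta=1/2$. For the power problem we take $\nu=\mathbf 1$ and $\eta=1-\psi(z_2)/\psi(2z_2)$.

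For a station that is not a leaf, the definition gives
$$f_v=\frac1D\sum_{y\in B(v)}\Big[(1+w_{v,y})\,h_1(\xi_y/p_v)+(1-w_{v,y})\,h_2(\xi_y/p_v)\Big]. \tag{2}$$
Let $W$ be the set of parameter vectors $w=(w_v)_v$. It is a compact convex neighborhood of zero in its linear span $E$. We write $T^w$ for the mapping of the problem under consideration.

**Lemma 1.** In both problems, the following holds.

1. The lower bounding matrix of $T^w$ does not depend on $w\in W$.
2. We have $T_v^w(x)=T^0_v(x)+\langle w_v,G_v(x)\rangle$ for continuous functions $G_v$ that do not depend on $w$. In the load problem, stations with the same block have the same $G_v$.
3. $T^w$ has a fixed point $x^\star(w)\in[1/2,1]^N$, which is continuous in $w\in W$. At a leaf, $x_v^\star=1/2$ if $w_v=-1$, and $x_v^\star=1$ if $w_v=1$.

*Proof.* 1) The two users associated with $y\in B(v)$ have cross gains $\theta z_1$ and $\theta z_2$. Hence $[M]_{v,y}=2c_0\theta/D$, and all other entries vanish.

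2) This follows from (2) and from the form of the demand at a leaf.

3) A leaf has load $3/4+w_v/4$ in the load problem. In the power problem, its power solves
$$\big(1-\eta(1-w_v)/2\big)\,\psi(z_2/p_v)=\psi(z_2).$$
In both cases the value increases continuously from $1/2$ to $1$ as $w_v$ goes from $-1$ to $1$.

We now proceed along the acyclic relation, so we may assume that $\xi_y\in[1/2,1]$ for $y\in B(v)$. Each of the two families of weights $(1\pm w_{v,y})/D$ sums to one. In the load problem, (2) therefore lies between $h_1(1/2)+h_2(1/2)$ and $1$, and the former is at least $1/2$ by concavity.

In the power problem, (2) is continuous and strictly decreasing in $p_v$. It is at least $1$ at $p_v=\min_y\xi_y$ and at most $1$ at $p_v=\max_y\xi_y$. Thus $f_v=1$ has a unique root, which lies in $[1/2,1]$ and depends continuously on the data. ∎

## IV. Lower bounds for algorithms that know the matrix

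We now choose the parameters so that the traffic at each station remains hidden for a prescribed number of rounds. Fix $n$ and $m$, and let $D\ge mn+2$.

**Definition 4** (Patterns and schedules). A *pattern* on a block $B$ is a vector $u_B\in[-1,1]^B$ with zero sum and with at most $mn+1$ entries outside $\{-1,1\}$. We write $u=(u_B)_B$ for a family of patterns, and $u(y)$ for the entry of station $y$ in the pattern of the block containing it.

A *schedule* assigns to each block a round $\tau(B)\in\{1,\dots,n\}$. It also assigns to each station a Borel function $b_v(u,s)\in[-1,1]$ of the patterns and of a sign $s=\pm1$. Put $\tau(v):=\tau(B(v))$, and $\tau(v):=0$ for leaves. We require that:

- a distinguished station $r$ has $\tau(r)=n$;
- $b_v=s$ whenever $\tau(v)=n$;
- if $\tau(v)<n$, then $b_v$ depends only on the patterns of blocks with $\tau(B)=\tau(v)+1$;
- stations with the same block $B$ have the same function $G_v$, denoted by $G_B$.

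The *planted vector* $\Delta(u,s)\in W$ has components $\Delta_v:=b_v(u,s)\,u_{B(v)}$, with $\Delta_v:=b_v(u,s)$ at leaves.

The next lemma is what allows us to handle randomized algorithms despite exact answers.

**Lemma 2.** A point $w$ of a finite-dimensional Euclidean affine space is measured $l$ times. Each result is the value at $w$ of an affine map, selected as a Borel function of the earlier results. Let $d(w)$ be a Borel function of the $l$ results that lies in the kernels of the linear parts of all $l$ selected maps. Then $w\mapsto w+d(w)$ leaves the results unchanged, and it is a bijection that preserves Lebesgue measure.

*Proof.* By induction on the measurements, $w$ and $w\pm d(w)$ select the same maps and give the same results. Hence $w\mapsto w-d(w)$ is the inverse.

For the measure, we use induction on $l$. If $l=0$, the map is a translation. Otherwise, the level sets of the first affine map are parallel affine subspaces, and each is mapped onto itself. On each of them, the map has the stated form with $l-1$ measurements. Fubini's theorem completes the proof. ∎

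**Proposition 1.** Suppose that a family of test networks has a schedule such that, for some $\delta>0$,
$$\inf_u\ \big[x_r^\star(\Delta(u,1))-x_r^\star(\Delta(u,-1))\big]>2\delta. \tag{3}$$
Then the following holds.

1. Every deterministic $(n,m)$-algorithm has error greater than $\delta$ for some $w\in W$.
2. There is an integer $K$ such that every randomized $(n,m)$-algorithm has error greater than $\delta$, with probability at least $1/3$, on some disjoint union of $K$ networks of the family.

*Proof.* Fix a deterministic algorithm and run it on $K$ disjoint copies, with parameter $w=(w^1,\dots,w^K)\in E^K$. For $w\notin W^K$, define the answers by the formula in Lemma 1.2, and extend the algorithm to such answers in any Borel way. By Lemma 1.1, the initial input does not depend on $w$.

*Step 1: Patterns.* For a block $B$ of any copy, let $u_B(w)$ be the lexicographically largest point of the polytope
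$$\Big\{u\in[-1,1]^B\ \Big|\ \textstyle\sum_yu_y=0,\ \ \langle u,G_B(x)\rangle=0\text{ for every query }x\text{ in rounds }1,\dots,\tau(B)\Big\}.$$
The polytope contains zero and is cut from the cube by at most $mn+1$ equations. The selected point is a vertex, so it is a pattern. It is a semialgebraic function of the vectors $G_B(x)$, and hence a Borel function of the queries. Let $\Delta^k(w,s)$ be the planted vector of copy $k$ formed with these patterns.

*Step 2: Planting.* Fix $\lambda\in(0,1]$, a set $\mathcal K$ of copies, and signs $(s_k)_{k\in\mathcal K}$. For $l=0,\dots,n$, let $\Phi_l$ add $\lambda\Delta^k_v(w,s_k)$ to $w_v^k$ for all $k\in\mathcal K$ and all $v$ with $\tau(v)=l$.

By Definition 4, this increment involves only patterns with $\tau(B)\le l+1$. These depend only on queries in rounds up to $l+1$, so the increment is a function of the answers in rounds $1,\dots,l$. By Step 1 and Lemma 1.2, it lies in the kernel of the linear part of $w\mapsto T^w(x)$ for every query $x$ in rounds $1,\dots,l$. Lemma 2 shows that $\Phi_l$ is a measure-preserving bijection of $E^K$ that leaves the answers in these rounds unchanged.

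Let $\Phi:=\Phi_n\circ\dots\circ\Phi_0$. None of $\Phi_l,\dots,\Phi_n$ changes the answers that determine the increment of $\Phi_l$. Therefore $w=\Phi(\zeta)$ satisfies
$$w^k=\zeta^k+\lambda\Delta^k(w,s_k)\quad(k\in\mathcal K),\qquad w^k=\zeta^k\quad(k\notin\mathcal K). \tag{4}$$

Let $F_k$ add $\lambda[\Delta^k(w,-1)-\Delta^k(w,1)]$ to $w^k$. This increment is supported on stations with $\tau(v)=n$, so Lemma 2 applies with $l=n$. Thus $F_k$ is a measure-preserving bijection that preserves all answers, all patterns, and the output.

*Step 3: Deterministic algorithms.* Take $K=1$, $\mathcal K=\{1\}$, $\lambda=1$, $s_1=1$, and $w=\Phi(0)$. By (4), there is a family $u$ with $w=\Delta(u,1)$ and $F_1(w)=\Delta(u,-1)$. The output is the same for these two networks. By (3), its component $r$ is wrong by more than $\delta$ for one of them. Since $x_r^\star\le1$, the relative error also exceeds $\delta$.

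*Step 4: Randomized algorithms.* The function $x_r^\star$ is uniformly continuous on $W$. We can thus fix $\lambda\in(1/2,1)$, independently of the algorithm, such that
$$x_r^\star(\zeta+\lambda\Delta(u,1))-x_r^\star(\zeta+\lambda\Delta(u,-1))>2\delta \tag{5}$$
for every $u$ and every $\zeta\in(1-\lambda)W$. Both arguments belong to $W$ by convexity. Let $q:=(1-\lambda)^{\dim E}$ and $K:=\lceil1/q\rceil$. Draw $w$ uniformly from $W^K$, and define
$$A_k^{s}:=\{w\in W^K\mid w^k-\lambda\Delta^k(w,s)\in(1-\lambda)W\}.$$
The sets $A_k^{1}$ and $A_k^{-1}$ are disjoint, because the pattern on $B(r)$ has an entry of modulus one and $2\lambda>2(1-\lambda)$. Denote their union by $A_k$.

By (4), $\bigcap_{k\in\mathcal K}A_k^{s_k}$ is the image under $\Phi$ of the product set with factors $(1-\lambda)W$ for $k\in\mathcal K$ and $W$ otherwise. Its probability is therefore $q^{|\mathcal K|}$. Summing over the signs shows that $A_1,\dots,A_K$ are independent, each with probability $2q$.

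The map $F_k$ sends $A_k^1\setminus\bigcup_{j<k}A_j$ onto $A_k^{-1}\setminus\bigcup_{j<k}A_j$, because it preserves the patterns and the parameters of the other copies. By (5), the error exceeds $\delta$ on at least one member of each pair $w,F_k(w)$ in these sets. The probability of such an error is thus at least
$$\tfrac12\big(1-(1-2q)^K\big)\ge\tfrac12(1-e^{-2})>\tfrac13 .$$
For a randomized algorithm, this holds for every value of the seed. Averaging over the seed yields a fixed $w\in W^K$ on which the algorithm fails with probability at least $1/3$. ∎

## V. Applications in Network Planning

### A. Load estimation

We first establish the rate of the accelerated iteration. Subtracting $M\nu$ from $T(\nu)$ leaves the function $\varphi$, which grows more slowly than a small power.

**Lemma 3.** For all $z>0$ and $\lambda\ge1$, we have $\varphi(\lambda z)\le\lambda^{0.19}\varphi(z)$.

*Proof.* It suffices to show that $z\varphi'(z)/\varphi(z)\le0.19$. By (1),
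$$\frac{z\varphi'(z)}{\varphi(z)}=\frac{2\cosh L-2-L^2}{L(e^L-1-L)}.$$
Expanding both sides, we need
$$\sum_{k\ge3}\big(0.19k-1-(-1)^k\big)\frac{L^k}{k!}\ge0\qquad(L>0).$$
All terms with $k\ge12$ are positive. The remaining terms sum to $10^{-3}L^3P(L)$, where
$$P(L)=95-\tfrac{155}3L+\tfrac{95}{12}L^2-\tfrac{43}{36}L^3+\tfrac{19}{72}L^4-\tfrac1{84}L^5+\tfrac{19}{4032}L^6-\tfrac1{36288}L^7+\tfrac{19}{362880}L^8 .$$
We have
$$P''(L)-11=\big(\tfrac{29}6-\tfrac{43}6L+3L^2\big)+L^2\big(\tfrac16-\tfrac5{21}L+\tfrac1{10}L^2\big)+L^4\big(\tfrac{139}{3360}-\tfrac1{864}L+\tfrac{19}{6480}L^2\big).$$
The three quadratics have negative discriminants, so $P''\ge11$. Since $P(3)=1.2006\ldots$ and $P'(3)=-5.092\ldots$, Taylor's formula gives
$$P(L)\ge P(3)-P'(3)^2/22>1.2-5.1^2/22>0. \qquad ∎$$

The last part of the next proof is the usual contraction argument in Thompson's metric (see [8, Lemma 1]).

**Proposition 2.** Suppose that a load problem has a fixed point and that all SNRs are at most $S$. Then, for $n\ge1$, the error of $T_{\mathrm A}^n(0)$ is at most
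$$0.19^{n-1}\ln\big(1+\tfrac12\ln(1+S)\big).$$
For $S=10^5$, this is less than $2\cdot0.19^{n-1}$.

*Proof.* We have $T_{\mathrm A}=(I-M)^{-1}R$ with
$$R_i(\nu)=\sum_{j\in\mathcal N_i}c_j\big[\sigma_j/p_i+\varphi(I_j/p_i)\big].$$
Multiplying $\nu$ by $\lambda\ge1$ multiplies each $I_j$ by at most $\lambda$. Lemma 3 and the non-negativity of $(I-M)^{-1}$ give
$$T_{\mathrm A}(\lambda\nu)\le\lambda^{0.19}\,T_{\mathrm A}(\nu). \tag{6}$$

Let $C:=1+\frac12\ln(1+S)$. For $z=\sigma_j/p_i\ge1/S$, we have $z+1/2\le C\psi(z)$. Hence $R(\nu)\le CR(0)$ for every $\nu$, and so $x^\star\le CT_{\mathrm A}(0)$. By (6), monotonicity, and induction,
$$T_{\mathrm A}^n(0)\le x^\star\le C^{0.19^{n-1}}\,T_{\mathrm A}^n(0).$$
The claim follows from $1-e^{-x}\le x$. ∎

We now show that the factor $0.19$ leaves little room for improvement.

**Proposition 3.** For all $n,m\ge1$, every deterministic $(n,m)$-algorithm has error greater than $0.16^n/4$ on some load problem with
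$$N=1000\,n(mn+1)+1$$
stations. In this problem, all SNRs are at most $10^5$. At its fixed point, all loads lie in $[1/2,1]$ and all SINRs lie in $[0.1,200]$.

For a larger $N$ depending only on $n$ and $m$, every randomized $(n,m)$-algorithm has error greater than $0.16^n/4$ with probability at least $1/3$ on some problem with the same properties.

*Proof.* Use test networks with
$$z_1=0.01,\qquad z_2=10,\qquad \theta=0.999,\qquad D=1000(mn+1).$$
The largest SNR is at most $1/(z_1(1-\theta))=10^5$. The bounds on loads and SINRs follow from Lemma 1.3.

Take blocks $V_0,\dots,V_{n-1}$ and one more station $r$, and put $V_n:=\{r\}$. The stations in $V_0$ are leaves, and $B(v):=V_{l-1}$ for $v\in V_l$ with $l\ge1$. Set $\tau(V_{l-1}):=l$, $b_r:=s$, and $b_v:=u(v)$ for $v\ne r$. By Lemma 1.2, this is a schedule.

Consider the network with parameter $\Delta(u,s)$. We claim that
$$x_v^\star=\alpha_l+\beta_lb_v\quad(v\in V_l),\qquad\beta_l\ge0.1601^l/4, \tag{7}$$
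where $\alpha_l$ and $\beta_l$ do not depend on $v$ or $s$. This holds for $l=0$ with $\alpha_0=3/4$ and $\beta_0=1/4$.

Assume (7) for some $l<n$, and let $g(x):=(h_1-h_2)(\theta x+1-\theta)$. By (2), the representation in (7) holds on $V_{l+1}$ with
$$\beta_{l+1}=\frac1D\sum_{y\in V_l}u(y)\,g\big(\alpha_l+\beta_lu(y)\big)=\frac1D\sum_{y\in V_l}u(y)\big[g\big(\alpha_l+\beta_lu(y)\big)-g(\alpha_l)\big].$$
The second equality holds because patterns sum to zero. For the same reason, $\alpha_l$ is the average load in $V_l$. All arguments of $g$ therefore lie in $[1/2,1]$.

On this interval, concavity of $\psi$ gives
$$g'\ge\theta c_0\big(\psi'(0.01)-\psi'(5)\big).$$
From (1), we have $\psi'(0.01)>4.648$ and $\psi'(5)<1.003$. Moreover,
$$1/c_0=100/\ln101+0.1/\ln1.1<22.72.$$
Finally, $\sum_{y\in V_l}u(y)^2\ge D-(mn+1)=0.999D$. Consequently,
$$\beta_{l+1}\ge0.999^2\cdot\frac{3.645}{22.72}\,\beta_l\ge0.1601\,\beta_l,$$
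which proves (7).

Changing the sign $s$ changes $x_r^\star$ by $2\beta_n$. Thus (3) holds with $\delta=0.16^n/4$, and Proposition 1 applies. ∎

**Corollary 1.** Fix $m\ge1$ and $0<\varepsilon<1/4$. Consider all load problems, of any size, that have a fixed point and SNRs at most $10^5$. Let $n(\varepsilon)$ be the smallest $n$ for which some $(n,m)$-algorithm has error at most $\varepsilon$ on each of them, with failure probability below $1/3$. Then
$$\frac{\ln(1/(4\varepsilon))}{\ln(1/0.16)}<n(\varepsilon)\le2+\frac{\ln(2/\varepsilon)}{\ln(1/0.19)}.$$
The upper bound is achieved by the accelerated iteration of [1], with one evaluation per round.

As $\varepsilon\to0$, the ratio of the two bounds tends to $\ln0.19/\ln0.16>0.906$. Memory, randomization, and any fixed amount of parallelism together save less than 10% of the rounds in this limit. For $\varepsilon=10^{-6}$, ten evaluations suffice for the accelerated iteration, and no algorithm can guarantee this precision with six rounds.

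### B. Power estimation

For $\Gamma>0$ and $H\ge2$, let $\mathcal P(\Gamma,H)$ be the class of power problems that have a fixed point at which every user has SINR at most $\Gamma$ and $I_j\le H\sigma_j$. The following upper bound is a direct use of concavity, in the spirit of [8].

**Proposition 4.** On $\mathcal P(\Gamma,H)$, both $T^n(0)$ and $T_{\mathrm A}^n(0)$ have error at most $e^{-n/(\Lambda H)}$, where $\Lambda:=\Gamma/\ln(1+\Gamma)$.

*Proof.* Let $\gamma_j$ be the SINR of user $j$ at the fixed point. Since $\gamma/\ln(1+\gamma)$ is increasing,
$$x_i^\star=\frac1{\nu_i}\sum_{j\in\mathcal N_i}c_jI_j\frac{\gamma_j}{\ln(1+\gamma_j)}\le\frac{\Lambda H}{\nu_i}\sum_{j\in\mathcal N_i}c_j\sigma_j=\Lambda H\,T_i(0).$$
For $\alpha\in[0,1]$, concavity gives
$$T(\alpha x^\star)\ge\alpha x^\star+(1-\alpha)T(0)\ge\Big(\alpha+\frac{1-\alpha}{\Lambda H}\Big)x^\star.$$
By induction, $T^n(0)\ge\big(1-(1-1/(\Lambda H))^n\big)x^\star$. Now use Fact 1. ∎

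The construction in Proposition 3 loses a constant factor in every round, which is too much to match this bound. We therefore replace each layer by a tree of logarithmic depth, in which a majority vote passes the hidden sign on almost without loss.

**Proposition 5.** For every $\Gamma>0$, there is a constant $C_\Gamma$ with the following property. For all $H\ge2$ and $n,m\ge1$, every deterministic $(n,m)$-algorithm has error greater than
$$\frac18\exp\Big(-C_\Gamma\frac{n\ln(4n)}H\Big)$$
on some problem in $\mathcal P(\Gamma,H)$. Every randomized $(n,m)$-algorithm has error greater than this value with probability at least $1/3$ on some problem in $\mathcal P(\Gamma,H)$.

*Proof.* Take $z_1=2/\Gamma$, $z_2=8z_1$, and $\theta=1-1/H$. By Lemma 1.3, at the fixed point of any test network we have $\xi_y\le1$ and $\xi_y/p_v\in[1/2,2]$. All SINRs are thus at most $2/z_1=\Gamma$, and $I_j/\sigma_j\le1/(1-\theta)=H$. The test networks and their disjoint unions therefore belong to $\mathcal P(\Gamma,H)$.

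Define
$$Q_0:=\psi'(z_1/2),\qquad Q_1:=\psi'(2z_1),\qquad Q_2:=\psi'(4z_1),\qquad\mu:=\frac{Q_1-Q_2}{4Q_0}.$$
By strict concavity, $0<\mu<1/4$, and $\mu$ depends only on $\Gamma$. Set
$$D:=\lceil2(mn+1)/\mu\rceil,\qquad t:=\lceil2\ln(4n)/\mu^2\rceil.$$

*Step 1: The schedule.* Arrange the stations in a complete $D$-ary tree with root $r$ at height $nt$ and leaves at height $0$. Let $B(v)$ be the set of children of $v$. A station at height $k$ has $\tau(v):=\lceil k/t\rceil$. Put $b_r:=s$.

If $v$ has height $lt$ with $0\le l<n$, let $y_0,y_1,\dots,y_t=v$ be the path to $v$ from its ancestor $y_0$ at height $(l+1)t$. Put
$$b_v:=\begin{cases}1&\text{if }u(y_1)+\dots+u(y_t)>0,\\-1&\text{otherwise.}\end{cases}$$
Every other station $v$ inherits $b_v$ from its ancestor at height $\tau(v)t$.

The blocks containing $y_1,\dots,y_t$ have round $l+1$, and no block is shared. Hence this is a schedule. Fix $u$ and $s$, let $w=\Delta(u,s)$, and write $p$ for the fixed point.

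*Step 2: The fixed point as an average.* Let $v$ be a station that is not a leaf. From the equation $f_v=1$, subtract the identity obtained by replacing each ratio $\xi_y/p_v$ in (2) by $1$. The mean value theorem gives
$$\sum_{y\in B(v)}\kappa_y(\xi_y-p_v)=0,\qquad\kappa_y:=(1+w_{v,y})\psi'(z_1\omega_y)+(1-w_{v,y})\psi'(z_2\omega'_y),$$
for some $\omega_y,\omega_y'\in[1/2,2]$. With $\pi_{v,y}:=\kappa_y/\sum_{y'}\kappa_{y'}$, this reads
$$1-p_v=\theta\sum_{y\in B(v)}\pi_{v,y}(1-p_y). \tag{8}$$

We always have $0<\kappa_y\le2Q_0$. In addition, $\kappa_y\ge2Q_1$ if $w_{v,y}=1$, and $\kappa_y\le2Q_2$ if $w_{v,y}=-1$. The vector $w_v=\pm u_{B(v)}$ is a pattern, so
$$\sum_y\kappa_yw_{v,y}=\sum_y(\kappa_y-Q_1-Q_2)\,w_{v,y}\ge4\mu Q_0(D-mn-1)-2Q_0(mn+1)\ge2\mu Q_0D.$$
Dividing by $\sum_y\kappa_y\le2Q_0D$, we obtain
$$\sum_{y\in B(v)}\pi_{v,y}\,w_{v,y}\ge\mu. \tag{9}$$

*Step 3: Majority votes.* Follow a random path from $r$ to a leaf $Y$, with transition probabilities $\pi_{v,y}$. Consider a segment $y_0,\dots,y_t$ between consecutive heights that are multiples of $t$, and condition on the path up to $y_0$. The variables
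$$X_i:=w_{y_{i-1},y_i}=b_{y_0}u(y_i)$$
lie in $[-1,1]$ and have conditional means at least $\mu$ by (9). If their sum is positive, then $b_{y_t}=b_{y_0}$. By Fact 2, the sum fails to be positive with probability at most $e^{-\mu^2t/2}\le1/(4n)$. There are $n$ segments, so $\Pr(b_Y=s)\ge3/4$.

By (8) and the values at the leaves in Lemma 1.3,
$$1-p_r=\tfrac12\,\theta^{nt}\Pr(b_Y=-1).$$
This is at most $\theta^{nt}/8$ for $s=1$, and at least $3\theta^{nt}/8$ for $s=-1$. Since $\theta>e^{-2/H}$, condition (3) holds with $\delta=e^{-2nt/H}/8$. Finally, $t\le3\ln(4n)/\mu^2$, so Proposition 1 gives the result with $C_\Gamma=6/\mu^2$. ∎

**Corollary 2.** Fix $\Gamma>0$. Let $H\ge2$, $0<\varepsilon\le1/64$, and $X:=H\ln(1/\varepsilon)$. The standard iteration reaches error $\varepsilon$ on $\mathcal P(\Gamma,H)$ with $\lceil\Lambda X\rceil$ evaluations. Any $(n,m)$-algorithm that guarantees this error with failure probability below $1/3$ satisfies
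$$n\ln(4n)>\frac{X}{2C_\Gamma}.$$
Hence $n=\Omega(X/\ln X)$, with a constant depending only on $\Gamma$.

**Remark 1.** At the fixed point, each off-diagonal entry of the Jacobian of the power mapping lies between $[M]_{i,k}$ and $\psi'(1/\Gamma)[M]_{i,k}$, and $\psi'(1/\Gamma)\to1$ as $\Gamma\to0$. The lower bound therefore persists, with a smaller constant, when $M$ gives all these entries to any prescribed relative accuracy.

**Remark 2.** The deterministic networks in Proposition 3 have polynomial size. Those in Proposition 5, and the unions used against randomized algorithms, are at least exponentially large in $n$. None of the lower bounds excludes faster convergence when $N$ is fixed and $\varepsilon\to0$.

## VI. Conclusions

We have bounded what can be achieved with the lower bounding matrix and evaluations of the mapping, in the worst case over networks of all sizes with non-negative cross gains. For load estimation with SNRs up to 50 dB, the accelerated iteration of [1] has a network-independent convergence factor, and asymptotically no algorithm saves 10% of its evaluations. For power estimation with bounded SINR, no algorithm has a network-independent factor, and the iteration without acceleration is optimal up to a logarithmic factor.

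Two gaps remain. We have not located the optimal factor for load estimation within $[0.16,0.19]$, and we do not know whether the logarithm in Corollary 2 can be removed.
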